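\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Total variation universality for Wigner corners]{Total Variation Universality for Finitely Many Corners of Wigner Matrices with Spread Entries}
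\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The height function of the corners of a Wigner matrix converges to a two parameter relative of the Gaussian Free Field. We prove that this field, together with its mean, determines the joint law of all eigenvalues of any fixed number of corners of macroscopically different sizes. Up to a polynomially small error in total variation, the spectra can be sampled from the field by a rule that does not depend on the law of the entries. We assume that the entries have all moments, that the off-diagonal law dominates a continuous density with the same support, and that the diagonal law dominates some nonzero continuous density. No smoothness is required, and all but an arbitrarily small part of the mass may be atomic. We deduce an explicit likelihood ratio with respect to the GOE or GUE corners. The main step shows that the spectra of the corners contain hidden, mutually independent Gaussian components.
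\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Borodin \cite{Bo} discovered the Gaussian Free Field in the spectra of the nested corners of a Wigner matrix. Raposo \cite{Ra} described the limit for general entries as a field $\mathfrak C_{a,b}$ whose first two Fourier modes are rescaled, and interpreted the rescaling as a conditioning or as added noise. These theorems concern polynomial test functions, so they ignore everything that happens on the scale of the eigenvalue spacing. We ask whether anything that depends on the law of the entries is lost in this way. For finitely many corners and a wide class of laws we show that nothing is lost. The change of measure that turns the Gaussian Free Field into $\mathfrak C_{a,b}$, with its mean, also turns the full spectra of Gaussian corners into the full spectra of Wigner corners.

\begin{definition}
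Let $\beta\in\{1,2\}$. An $(a,b)$-Wigner matrix is a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix $M=(X_{il})_{i,l\le n}$ whose entries on and above the diagonal are independent, centered, and have all moments. The diagonal entries have a common law with $\E X_{11}^2=a$. The others have a common law with $\E|X_{12}|^2=1$, $\E|X_{12}|^4=b$, and $\E X_{12}^2=0$ if $\beta=2$. The two laws do not depend on $n$.
\end{definition}

The Gaussian ensemble (GOE or GUE) has $(a,b)=(2/\beta,1+2/\beta)$.

\begin{definition}
A law $\mu$ on $\R$ or $\C$ has a \emph{continuous component} if $\mu\ge f(x)\,dx$ for some continuous $f\ge0$ that is not identically zero. It is \emph{spread} if $f$ can be chosen with the same support as $\mu$.
\end{definition}

\begin{example}
Laws with a continuous density are spread, and so are the exponential law and the uniform law on an interval or a disc. If $\mu_1$ is any law, $\mu_2$ is a nondegenerate Gaussian law and $0<p\le1$, then $(1-p)\mu_1+p\mu_2$ is spread. Thus the entries may equal $\pm1$ with probability $0.999$.
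\end{example}

Fix $0<t_1<\dots<t_r=1$ and let $n_j=\lfloor t_jn\rfloor$. Write $M_l$ for the upper left $l\times l$ corner of $M$, and $\lambda^{(j)}\in\R^{n_j}$ for the ordered spectrum of $M_{n_j}/\sqrt{n_j}$. Let $\PP_n$ be the law of $(\lambda^{(1)},\dots,\lambda^{(r)})$, and let $\QQ_n$ be the same law for the Gaussian ensemble.

Let $\varrho$ be the semicircle law on $[-2,2]$, and define Chebyshev polynomials by $P_k(w+w^{-1})=w^k+w^{-k}$. The \emph{modes} of a vector $x\in\R^l$ are
\[
Y_k(x)=\sum_{i=1}^lP_k(x_i)-l\int P_k\,d\varrho,\qquad k\ge1,
\]
and we put $Y_{j,k}=Y_k(\lambda^{(j)})$. Their limits are
\[
Z_{j,k}=m_k+\sqrt{v_k}\;t_j^{-k/2}B_k(t_j^k).
\]
Here the $B_k$ are independent Brownian motions, $v_1=a$, $v_2=2(b-1)$, and $v_k=2k/\beta$ for $k\ge3$. The means are $m_2=a-1$, $m_4=b-2$, and $m_k=\varsigma_k$ for all other $k$, where $\varsigma_k:=(2/\beta-1)\mathbf 1_{k\text{ even}}$. We denote the law of the array $Z$ by $\mathbf P_{a,b}$. For $\beta=2$, the Fourier expansion in \cite{Ra} reads
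\[
Z_{j,k}-m_k=-\frac{2k}{\sqrt\pi}\int_0^\pi\mathfrak C_{a,b}\big(\sqrt{t_j}e^{i\theta}\big)\sin(k\theta)\,d\theta .
\]
So $Z$ is the restriction of $\mathfrak C_{a,b}$ to $r$ half circles, with a deterministic mean added.

\begin{theorem}\label{T1}
There are $c>0$ and Markov kernels $\mathcal K_{n,j}$ from $\R^{\N}$ to $\R^{n_j}$, depending only on $\beta$, $n$ and $n_j$, with the following property. Let $M$ be an $(a,b)$-Wigner matrix whose off-diagonal law is spread and whose diagonal law has a continuous component. Then
\[
\dtv\big(\PP_n,\ \mathbf P_{a,b}\,\mathcal K_n\big)=O(n^{-c}),\qquad \mathcal K_n:=\mathcal K_{n,1}\otimes\dots\otimes\mathcal K_{n,r}.
\]
\end{theorem}

In words, one samples the field and then, independently for each $j$, samples the whole $j$th spectrum from the field on the $j$th half circle.

The assumptions force $a>0$ and $b>1$. Hence $\mathbf P_{a,b}$ has a density $R_{a,b}$ with respect to $\mathbf P_{2/\beta,1+2/\beta}$. It is a ratio of two Gaussian densities in the $3r$ coordinates with $k\in\{1,2,4\}$. Let $\mathbf Y=(Y_{j,k})_{j\le r,\,k\in\{1,2,4\}}$.

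\begin{theorem}\label{T2}
Let $M$ be as in Theorem \ref{T1}.
\begin{enumerate}
\item Let $\PP_n'$ come from another such matrix, with the same $\beta$ and parameters $(a',b')$. If $(a,b)=(a',b')$, then $\dtv(\PP_n,\PP_n')=O(n^{-c})$. Otherwise $\dtv(\PP_n,\PP_n')\to\dtv(\mathbf P_{a,b},\mathbf P_{a',b'})\in(0,1)$.
\item For every small enough $\eps>0$ there is $c'>0$ such that
\[
\sup_A\Big|\PP_n(A)-\int_AR_{a,b}(\mathbf Y)\,\mathbf 1_{\|\mathbf Y\|\le\eps\sqrt{\log n}}\,d\QQ_n\Big|=O(n^{-c'}).
\]
\item $\PP_n$ is mutually contiguous with the law of the normalized spectra of $r$ \emph{independent} Gaussian ensembles of sizes $n_1,\dots,n_r$.
\item Drop the assumption of a continuous component on the diagonal. Then (2) still holds if each spectrum is translated to have sum zero and the mode $k=1$ is omitted from $\mathbf Y$ and $R_{a,b}$.
\end{enumerate}
\end{theorem}

For $a=0$ the translation in (4) does nothing to the Wigner spectra. This is a counterpart, for entire spectra, of the description in \cite{Ra} of $\mathfrak C_{0,b}$ by conditioning the first mode to vanish.

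Universality for Wigner matrices has been proved for many particular statistics. Examples are local correlations \cite{EPRSY,TV,ESY,BEYY}, extreme gaps \cite{Bou}, the leading order of the maximum of the log-characteristic polynomial \cite{BLZ}, the log-determinant field \cite{CL}, and the top eigenvalues of corners \cite{BCEHK}. Theorem \ref{T2} covers all measurable functions of several spectra at once. For instance, take $\beta=2$ and $(a,b)=(1,2)$. The convergence of the exponentiated GUE counting function to Gaussian multiplicative chaos \cite[Theorem 1.4]{CFLW} then transfers to $M$, with the GUE normalization.

\begin{remark}
Some assumption on the entries is necessary, since $\dtv(\PP_n,\QQ_n)=1$ when they are discrete. We do not know whether any nonzero continuous component would suffice off the diagonal. The case $b=1$ and a growing number of corners are not treated.
\end{remark}

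A standard route to universality is to write $M$, approximately, as another matrix plus a small Gaussian one, by the reverse heat flow of \cite{EPRSY}. This is impossible if the entries have atoms. Even for smooth entries it gives all corners the same noise, under which their spectra do not form an autonomous process. The next theorem removes both obstacles, and it is the main new ingredient.

\begin{theorem}\label{T3}
Let $M$ be as in Theorem \ref{T1}, let $\tau>0$, and let $n^{-1}\le T\le n^{-\tau}$. There are random Hermitian matrices $N_1,\dots,N_r$ such that $\PP_n$ is within $O(1/n)$ in total variation of the joint law of the spectra of
\[
e^{-T/2}N_j+\sqrt{1-e^{-T}}\;G_j/\sqrt{n_j},\qquad j=1,\dots,r.
\]
Here the $G_j$ are Gaussian ensembles of sizes $n_j$, independent of each other and of $(N_1,\dots,N_r)$.

Without a continuous component on the diagonal, the same holds after all coordinates of $\lambda^{(j)}$ are shifted by $\zeta_j/n_j$. Here $\zeta\in\R^r$ is a centered Gaussian vector with any fixed invertible covariance, independent of $M$.
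\end{theorem}

Theorem \ref{T3} is proved in Section \ref{S2}. We isolate a sparse set of Gaussian entries. Together with small conjugations, these entries can move the corners in arbitrary, unrelated directions. We then solve the backward heat equation by perturbing the random matrices themselves, rather than their densities. In Section \ref{S3} we show that Dyson Brownian motion forgets everything except the low modes, which gives Theorem \ref{T1}. Theorem \ref{T2} is deduced in Section \ref{S4}.

Several ideas are borrowed. Splitting off a smooth component in order to apply Malliavin calculus \cite{Nu} is used in \cite{BC}. Lemma \ref{nondeg} is a quantitative form of the strong spectral property of \cite{BFHHLS}. Our bound on tensor networks follows \cite{MS}, and approximate transport maps for random matrices appear in \cite{FG}. Driving two Dyson Brownian motions with one noise is due to \cite{BEYY}, the use of entropy along the flow to \cite{ESY}, and Lemma \ref{linear} is a Chebyshev version of the method of characteristics \cite{HL,Bou}. The martingale approach in Proposition \ref{CLT} follows \cite{BY}.

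\subsection{Conventions}
An event is \emph{overwhelming} if its probability is $1-O(n^{-D})$ for every $D$. The integer $n$ is always large. We write $\|\cdot\|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_{op}$ for the operator norm, and $\mathcal H_l$ for the Euclidean space of $l\times l$ Hermitian matrices (real if $\beta=1$). The polynomials $U_k=P_{k+1}'/(k+1)$ are orthonormal for $\varrho$, and
\begin{equation}\label{gen}
\sum_{k\ge0}y^kU_k(x)=\frac1{1-xy+y^2},\qquad \sum_{k\ge1}\frac{y^k}kP_k(x)=-\log(1-xy+y^2).
\end{equation}
Let $\gamma_i$ be the quantile of $\varrho$ of order $(i-\frac12)/n$. We use rigidity and the local law \cite{EYY}, in the form of \cite[Theorems 2.6 and 2.9, Remark 2.7]{BK}.

\begin{lemma}\label{local}
Let $H=M/\sqrt n$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $\eps>0$. With overwhelming probability, for all $i$ and all $z$ with $|z|\le20$ and $\Im z\ge n^{-1/2}$,
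\[
|\lambda_i-\gamma_i|\le \frac{n^{\eps-2/3}}{\min(i,n+1-i)^{1/3}},\qquad
\Big|(z-H)^{-1}_{ii}-\int\frac{d\varrho(x)}{z-x}\Big|\le\frac{n^\eps}{\sqrt{n\Im z}}.
\]
In particular, for every $\eps>0$, the event $\|\lambda-\gamma\|^2\le n^{\eps-1}$ is overwhelming.
\end{lemma}

\section{Proof of Theorem \ref{T3}}\label{S2}

\subsection{Gaussian deconvolution}
Let $g$ be a standard Gaussian vector in $\R^N$, with $N\le n^3$. We consider random tensors that depend on $g$ and on a parameter independent of $g$. They are smooth in $g$, with derivatives of polynomial growth. Each has a bounded number of legs, and each leg is a Euclidean space of dimension at most $n^3$. The gradient $\nabla$ in $g$ adds a leg $\R^N$. The divergence $\delta A=\sum_\alpha(g_\alpha-\partial_\alpha)A_\alpha$ removes one. We recall from \cite[Section 1.3]{Nu} that
\begin{equation}\label{mall}
\E[h\,\delta A]=\E\sum_\alpha\partial_\alpha h\,A_\alpha,\quad \partial_\alpha\delta A=\delta\partial_\alpha A+A_\alpha,\quad \E\|\delta A\|^2\le\E\|A\|^2+\E\|\nabla A\|^2 .
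\end{equation}

Suppose that $A$ has at least two legs. Each splitting of its legs into two nonempty groups turns $A$ into a matrix. Let $\|A\|_\flat$ be the largest operator norm of these matrices, so that $\|A\|\le n^{3/2}\|A\|_\flat$. We call $A$ \emph{tame} if $\E\|\nabla^jA\|_\flat^p\le n^{o(1)}$ for all fixed $j\ge0$ and $p\ge1$.

\begin{lemma}\label{tame}
\begin{enumerate}
\item The contraction of two tame tensors along one leg is tame.
\item If $A$ is tame and has at least three legs, then $\delta A$ is tame. If $A$ is tame and has two legs, then $\nabla\delta A$ is tame.
\item Let $A$ be a self-adjoint operator, affine in $g$, with $\|\nabla A\|_\flat\le C$. Then $\|\nabla^je^{iyA}\|_\flat\le C_j|y|^j$. Hence $\psi(A)$ is tame if $\int(1+|y|)^j|\hat\psi(y)|\,dy\le n^{o(1)}$ for each $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Split the free legs of the contraction into nonempty groups of inputs and outputs. One factor, say $A$, has an input while the other, $A'$, has an output. View the contracted leg as an output of $A$ and an input of $A'$. The contraction is then the composition of two operators, each tensored with an identity. Its norm is therefore at most $\|A\|_\flat\|A'\|_\flat$. Now apply the Leibniz rule.

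(2) By the commutation rule in \eqref{mall}, it suffices to bound the moments of $\|\delta A\|_\flat$ when $A$ has at least three legs. Fix a splitting, so that $\delta A$ is a matrix. Expand $\E\tr(\delta A\,\delta A^*)^p$ by integrating the $2p$ explicit factors $g_\alpha$ by parts. Each is paired with another such factor or becomes a derivative on one of the $2p$ copies of $A$. The derivative on its own copy cancels the term $-\partial_\alpha$ in $\delta$.

We obtain $C_p$ closed networks of $2p$ tensors $\nabla^jA$, with $j\le2p$, in which no tensor is contracted with itself. Order the tensors along the trace. Each one, except the first and the last, is joined both to earlier and to later tensors. Read it as an operator from the former legs to the latter. Bounding the first and last tensors in Euclidean norm, we get
\[
\E\|\delta A\|_{op}^{2p}\le C_p\,n^3\max_{j\le2p}\E\|\nabla^jA\|_\flat^{2p}.
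\]
Since $p$ is arbitrary, this proves the claim.

(3) By Duhamel's formula, $\nabla^je^{iyA}$ is a sum of $j!$ integrals over a simplex of volume $|y|^j/j!$. The integrands are alternating products of unitary operators and $j$ copies of $\nabla A$. The inequality in (1), which also holds for complex tensors, bounds them. Fourier inversion gives the last statement.
\end{proof}

\begin{proposition}\label{deconv}
Let $F$ be a random vector in a Euclidean space $\mathcal X$ of dimension at most $n^3$. Suppose that $\nabla F:\R^N\to\mathcal X$ is tame, and that there is a tame $R:\mathcal X\to\R^N$ with $\PP(\nabla F\,R\ne I)\le n^{-20}$. Let $\tau>0$ and $n^{-2}\le u_0\le n^{-\tau}$. Then there is a random vector $F^\flat$ such that
\[
\dtv\big(F,\ F^\flat+\sqrt{u_0}\,G\big)\le 1/n,
\]
where $G$ is standard Gaussian in $\mathcal X$ and independent of $F^\flat$.
\end{proposition}

\begin{proof}
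Fix an integer $J\ge20/\tau$. Put $F_0=F$, $R_0=R$, and define recursively
\[
F_{i+1}=-\frac{\delta R_i}{2(i+1)},\qquad R_i=-R\sum_{l=1}^i\nabla F_l\,R_{i-l}.
\]
By Lemma \ref{tame}, all $R_i$ and $\nabla F_i$ are tame. Let
\[
F(u)=\sum_{i\le J}u^iF_i,\qquad R(u)=\sum_{i<J}u^iR_i,\qquad E(u)=\nabla F(u)R(u)-I.
\]
Then $\partial_uF(u)=-\frac12\delta R(u)$. On the event $\nabla F\,R=I$, the coefficients of $u^i$ in $E(u)$ vanish for $i<J$. H\"older's inequality gives $\E\|E(u)\|_{op}\le n^{-19}$ for $0\le u\le u_0$.

Let $\Phi_0$ be measurable with $|\Phi_0|\le1$. Put $\Phi=\E\Phi_0(\cdot+n^{-7}G')$, where $G'$ is an independent copy of $G$, so that $\|\nabla^2\Phi\|_{op}\le2n^{14}$. By \eqref{mall},
\[
\frac d{du}\E\,\Phi\big(F(u)+\sqrt u\,G\big)=\frac12\E\big[\Delta\Phi-\langle\nabla\Phi,\delta R(u)\rangle\big]=-\frac12\E\tr\big(\nabla^2\Phi\,E(u)\big),
\]
which is at most $n^{-2}$ in absolute value. With $F^\flat=F(u_0-n^{-14})$ we conclude that $F+n^{-7}G'$ and $F^\flat+\sqrt{u_0}\,G$ are within $n^{-2}$ in total variation.

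It remains to remove $n^{-7}G'$. Let $\chi=\chi_0(\|E(0)\|^2)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ at $0$, and vanishes on $[1/4,\infty)$. Put $\tilde R=\chi R(I+E(0))^{-1}$. Then $\nabla F\,\tilde R=\chi I$, and
\[
\|\tilde R\|+\|\nabla\tilde R\|\le C\|R\|\big(1+\|\nabla E(0)\|\big)+C\|\nabla R\|.
\]
Hence $\E\|\delta\tilde R\|\le n^4$. For $y\in\mathcal X$ and smooth compactly supported $\Phi$,
\[
\frac d{d\theta}\E[\chi\,\Phi(F+\theta y)]=\E\big[\Phi(F+\theta y)\langle y,\delta\tilde R\rangle\big].
\]
Therefore $\dtv(F,F+y)\le n^4\|y\|+2n^{-20}$. Averaging over $y=n^{-7}G'$ gives $O(n^{-3/2})$.
\end{proof}

\subsection{A sparse set of Gaussian entries}
Put $\sigma=1/\log n$ and $q=\sigma^3$. We identify each entry with its coordinates in an orthonormal basis of $\mathcal H_n$, which only multiplies off-diagonal entries by $\sqrt2$.

\begin{lemma}\label{split}
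A spread law $\mu$ with all moments can be written as $q\mu_1+(1-q)\mu_0$, where the laws $\mu_0,\mu_1$ have the same moments as $\mu$ up to order $60$. Moreover, $\mu_1$ is supported in a fixed compact set and is within $e^{-c/\sigma^2}$ in total variation of a mixture of Gaussian laws $\mathcal N(x_i,\sigma^2I)$ with finitely many fixed centers.
\end{lemma}

\begin{proof}
Let $\Omega=\{f>0\}$, and let $\mathbf m(x)$ be the vector of real monomials of degrees $1$ to $60$. We claim that $\int\mathbf m\,d\mu$ is interior to the convex hull of $\mathbf m(\Omega)$. Otherwise a separating hyperplane gives a nonconstant polynomial $p$ with $p\ge0$ on $\Omega$ and $\int p\,d\mu\le0$. Since $\overline\Omega$ is the support of $\mu$, this forces $p=0$ on the open set $\Omega$, which is impossible.

Thus $\int\mathbf m\,d\mu$ is interior to the convex hull of finitely many $\mathbf m(x_i)$ with $x_i\in\Omega$. Condition $\mathcal N(x_i,\sigma^2I)$ to a fixed closed ball in $\Omega$ centered at $x_i$. The moment vectors of these laws tend to $\mathbf m(x_i)$, so for large $n$ some mixture $\mu_1$ of them has exactly the moment vector of $\mu$. Its density is at most $C\sigma^{-2}f$, and therefore $q\mu_1\le\mu$. This defines $\mu_0$.
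\end{proof}

We generate $M$ as follows. Let $\Sigma$ be a symmetric matrix with independent Bernoulli$(q)$ entries above the diagonal, and draw $X_{il}$ from $\mu_{\Sigma_{il}}$. For the first part of Theorem \ref{T3} we do the same on the diagonal, with one conditioned Gaussian law and no matching of moments. For the second part we set $\Sigma_{ii}=0$. Removing the conditioning to balls, we find that with overwhelming probability $M$ equals
\begin{equation}\label{Mstar}
M^*=M^0+\sigma\,\Sigma\circ g_0 .
\end{equation}
Here $\circ$ is the entrywise product, and $g_0$ is standard Gaussian in $\mathcal H_n$ and independent of $(M^0,\Sigma)$.

Let $n_0=0$. The $j$th \emph{border} is the set of positions $(i,l)$ with $n_{j-1}<\max(i,l)\le n_j$. Let $\Sigma_j$ be the restriction of $\Sigma$ to the off-diagonal positions of this border, and let $H_j=M_{n_j}/\sqrt n$.

\begin{lemma}\label{nondeg}
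With probability at least $1-n^{-24}$, for all $j$ and all traceless $W\in\mathcal H_{n_j}$,
\[
q^4\|W\|\le\|\Sigma_j\circ W\|+\|[H_j,W]\|.
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $H=H_j=\left(\begin{smallmatrix}H'&B\\B^*&H''\end{smallmatrix}\right)$, where $H'$ has size $n_{j-1}$. In Steps 1 to 3 we take $\Sigma_j$ \emph{independent} of $M$. All claims there hold with overwhelming probability, and $\|H\|_{op}\le3$.

\emph{Step 1: $\|[H,W'\oplus0]\|\ge c\|W'\|$ for all $W'\in\mathcal H_{n_{j-1}}$.} This is empty for $j=1$. For a fixed unit vector $v$, the Paley--Zygmund inequality and the independence of the columns of $B$ give $\PP(\|B^*v\|\le c_1)\le e^{-c_1n}$ for some $c_1>0$. A spectral subspace of $H'$ for an interval of length $4\theta$ has dimension at most $C\theta n$, and it is independent of $B$. If $\theta$ is a small constant, a net argument gives $\|B^*v\|\ge c_1\|v\|/2$ on this subspace.

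Apply this to intervals centered on a grid of mesh $\theta$. Given $x\in[-3,3]$, split $v$ into its component in the subspace for the nearest grid point and a remainder. The remainder has norm at most $\|(H'-x)v\|/\theta$. It follows that $\|(H-x)(v\oplus0)\|\ge c\|v\|$ for all $v$. If $H'u=xu$, then $[H,W'\oplus0](u\oplus0)=(H-x)(W'u\oplus0)$. Summing over an eigenbasis of $H'$ proves the claim.

\emph{Step 2.} Let $W_B$ be the restriction of $W$ to the off-diagonal positions of the border. We show that for traceless $W$,
\begin{equation}\label{border}
\|W\|\le C\omega,\qquad \omega:=\|[H,W]\|+\|W_B\|.
\end{equation}
Write $W-W_B=W'\oplus D$, where $D$ is diagonal with entries $d_i$ and mean $d$. Then $\|[H,W'\oplus D]\|\le6\omega$. The lower right block of this commutator satisfies
\[
\|[H'',D]\|^2=\frac1n\sum_{i\ne l}|X_{il}|^2(d_i-d_l)^2\ge c\|D-dI\|^2,
\]
because the matrix $(|X_{il}|^2-1)_{i\ne l}$ has operator norm and row sums at most $n^{2/3}$. Step 1, applied to $W'-dI$, now gives $\|W-dI\|\le C\omega$. Finally $\|W\|\le\|W-dI\|$, since $W$ is traceless.

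\emph{Step 3.} Let $\eta=q^3$. Let $\Pi$ be the orthogonal projection of $\mathcal H_{n_j}$ that keeps, in an eigenbasis $(u_k)$ of $H$, the entries with $|\lambda_k-\lambda_{k'}|\le\eta$. It preserves traces, and
\[
\|[H,\Pi W]\|\le\eta\|\Pi W\|,\qquad\|W-\Pi W\|\le\eta^{-1}\|[H,W]\|.
\]
By \eqref{border}, $\|W_B\|\ge c_2\|W\|$ for traceless $W$ in the range of $\Pi$. By Lemma \ref{local},
\[
\sum_{|\lambda_k-\lambda_{k'}|\le\eta}|u_k(i)|^2|u_{k'}(l)|^2\le2\eta\sup_{|x|\le3}\big|(x+\mathrm i\eta-H)^{-1}_{ll}\big|\le C\eta .
\]
So the projection $\mathsf P_e$ onto one entry $e$ satisfies $\|\Pi\mathsf P_e\Pi\|_{op}\le C\eta$, and therefore $\sum_e(\Pi\mathsf P_e\Pi)^2\le C\eta I$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tr} gives
\[
\PP\Big(\Big\|\sum_e(\Sigma_e-q)\Pi\mathsf P_e\Pi\Big\|_{op}\ge y\ \Big|\ M\Big)\le2n^2e^{-y^2/(8C\eta)},
\]
where $e$ runs over the off-diagonal entries of the border. Taking $y=c_2^2q/2$, we get $\|\Sigma_j\circ W\|\ge c\sqrt q\,\|W\|$ for traceless $W$ in the range of $\Pi$. Decomposing a general $W$ as $\Pi W+(W-\Pi W)$, we see that the operator
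\[
\mathcal T:W\mapsto(\Sigma_j\circ W,[H,W])
\]
on traceless matrices has least singular value at least $c\eta\sqrt q\ge2q^4$.

\emph{Step 4: restoring the dependence.} Let $\psi$ be smooth, even and nonnegative, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\Theta=\tr\psi(q^{-4}|\mathcal T|)$. This is the trace of a diagonal block of $\psi(q^{-4}\hat{\mathcal T})$, where $\hat{\mathcal T}=\left(\begin{smallmatrix}0&\mathcal T^*\\\mathcal T&0\end{smallmatrix}\right)$ is affine in $M$. By Duhamel's formula, the derivatives of $\Theta$ of order $k$ in one entry of $M$ are bounded everywhere by $C_kn^2(q^4\sqrt n)^{-k}$.

Condition on $\Sigma_j$, and replace the entries of law $\mu$ by entries of law $\mu_{\Sigma_e}$, one at a time. Since $60$ moments agree, Taylor's formula shows that $\E\Theta$ changes by at most $Cn^4(q^4\sqrt n)^{-61}\le n^{-26}$. By Step 3, $\E\Theta\le n^{-25}$ in the true model. As $\Theta\ge1$ whenever $\mathcal T$ has a singular value below $q^4$, the lemma follows.
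\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We may replace $M$ by the matrix $M^*$ of \eqref{Mstar}. Let $A_j$ be independent standard Gaussian anti-Hermitian matrices of sizes $n_j$ (real if $\beta=1$). Put
\[
g=(g_0,A_1,\dots,A_r),\qquad O_j=e^{\sigma A_j/\sqrt n},\qquad F=\sigma^{-1}\big(O_jM_{n_j}O_j^*\big)_{j\le r}\in\mathcal X:=\bigoplus_j\mathcal H_{n_j}.
\]
Let $\mathsf a_j=[\sigma A_j/\sqrt n,\,\cdot\,]$ and $\Omega_j=\int_0^1e^{-y\mathsf a_j}dy$. The formula for the derivative of the exponential gives
\[
\nabla F=\Big(\bigoplus_je^{\mathsf a_j}\Big)\,\mathcal D\,\Big(I\oplus\bigoplus_j\Omega_j\Big),\qquad
\mathcal D(V,B_1,\dots,B_r)=\big((\Sigma\circ V)_{n_j}+[B_j,H_j]\big)_{j\le r}.
\]
The trilinear form $n^{-1/2}\Re\tr(W_1W_2W_3)$ on $n\times n$ matrices has $\|\cdot\|_\flat\le\sqrt2$. Hence the affine operators $\mathcal D$ and $\mathsf a_j$ have gradients bounded in $\|\cdot\|_\flat$. The moments of $\|H_j\|_{op}$ are bounded as well. By Lemma \ref{tame}, $\nabla F$ is tame.

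Padding matrices with zeros, we have
\[
\mathcal D^*(W_1,\dots,W_r)=\Big(\Sigma\circ\sum_jW_j,\ ([W_j,H_j])_j\Big).
\]
On the $j$th border only the $W_i$ with $i\ge j$ contribute to the sum. Lemma \ref{nondeg} controls the traceless part of $W_j$. Its scalar part is then controlled by the diagonal positions of $\Sigma$ in the border, which number at least $cqn$ with overwhelming probability. We get
\[
\|W_j\|\le(\log n)^C\Big(\|\mathcal D^*(W_1,\dots,W_r)\|+\sum_{i>j}\|W_i\|\Big).
\]
By downward induction on $j$, all singular values of $\mathcal D^*$ lie in $[(\log n)^{-C'},(\log n)^{C'}]$ with probability at least $1-n^{-23}$. Also $\|\mathsf a_j\|_{op}\le1$ with overwhelming probability.

Choose a smooth odd $\psi$ that equals $1/x$ on this interval and satisfies the condition in Lemma \ref{tame}(3). An off-diagonal block of $\psi\left(\begin{smallmatrix}0&\mathcal D^*\\\mathcal D&0\end{smallmatrix}\right)$ is tame, and on the event above it equals $\mathcal D^*(\mathcal D\mathcal D^*)^{-1}$. In the same way, a fixed smooth compactly supported function of $\mathrm i\mathsf a_j$ is tame and equals $\Omega_j^{-1}$ when $\|\mathsf a_j\|_{op}\le1$. Composing these operators with $\bigoplus_je^{-\mathsf a_j}$ gives the $R$ required by Proposition \ref{deconv}.

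Apply that proposition with $u_0=2(1-e^{-T})/(\beta\sigma^2)$, multiply the $j$th component by $\sigma/\sqrt{n_j}$, and take spectra. This proves the first part of the theorem.

For the second part, replace $M_{n_j}$ by $M_{n_j}+\zeta_jI/\sqrt{n_j}$, and append to $g$ a standard Gaussian vector of which $\zeta$ is an invertible linear image. The operator $\mathcal D^*$ acquires a component that controls every $\tr W_j/\sqrt{n_j}$. This replaces the diagonal of $\Sigma$, and the rest is unchanged.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

\subsection{Polynomially many modes}
We need a quantitative form of the central limit theorem of \cite{Bo,Ra}.

\begin{proposition}\label{CLT}
There is $\kappa\in(0,10^{-3})$ such that every $(a,b)$-Wigner matrix can be coupled with $Z\sim\mathbf P_{a,b}$ so that
\[
\PP\Big(\max_{j\le r,\,k\le n^\kappa}|Y_{j,k}-Z_{j,k}|>n^{-1/20}\Big)\le n^{-1/20}.
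\]
\end{proposition}

\begin{proof}
Let $K=\lfloor n^\kappa\rfloor$, and let $O^*$ denote a bound up to a factor $K^C$ with $C$ absolute. For $\sqrt n\le l\le n$ and small $y$, \eqref{gen} gives
\[
\Psi_l(y):=\frac{l^2y^2}2-\log\det(1-yM_l+ly^2)=\sum_{k\ge1}\frac{(y\sqrt l)^k}k\,Y_k\big(\operatorname{spec}M_l/\sqrt l\big).
\]
We work on the disc $|y|\le e^{-1/K}l^{-1/2}$. With $w=1/(y\sqrt l)$ we have
\[
(1-yM_l+ly^2)^{-1}=w\big(w+w^{-1}-M_l/\sqrt l\big)^{-1},
\]
and $w+w^{-1}$ is at distance at least $K^{-2}$ from $[-2,2]$. Let $G(y)=(1-yM_l+(l+1)y^2)^{-1}$. By Lemma \ref{local} and \eqref{gen}, there is an overwhelming event $\mathcal A_l$, determined by $M_l$, on which, uniformly on the disc,
\begin{gather*}
\|G\|_{op}=O^*(1),\qquad\tr G=l+O^*(1),\qquad G_{ii}=1+O^*(l^{-1/3}),\\
\tr G(y)G(y')=\frac l{1-lyy'}+O^*(1).
\end{gather*}
(For the diagonal entries, move the spectral parameter to height at least $l^{-1/3}$.)

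Let $x$ be the new column of $M_{l+1}$ and $X$ its new diagonal entry. Put
\[
\xi_l(y)=yX+y^2(x^*Gx-\tr G).
\]
Write $\E_l$ for the expectation given $M_l$. Then $\E_l\xi_l=0$, and on $\mathcal A_l$ every conditional $L^p$ norm of $\xi_l$ is $O^*(l^{-1/2})$. Schur's formula gives, with overwhelming probability,
\begin{align*}
\Psi_{l+1}-\Psi_l&=(l+\tfrac12)y^2+\log\det(1-y^2G)-\log\big(1+(l+1)y^2-y^2\tr G-\xi_l\big)\\
&=\xi_l+\tfrac12\big(\xi_l^2-y^2-y^4\tr G^2\big)+O^*(l^{-3/2}).
\end{align*}
On $\mathcal A_l$, with $G'=G(y')$,
\begin{align}
\E_l\,\xi_l(y)\xi_l(y')&=ayy'+(yy')^2\Big(\frac2\beta\tr GG'+\Big(b-1-\frac2\beta\Big)\sum_iG_{ii}G'_{ii}\Big)\notag\\
&=\sum_{k\ge1}\frac{v_k}k\,l^{k-1}(yy')^k+O^*(l^{-4/3}).\label{cov}
\end{align}
Substituting the case $y'=y$, we get
\[
\Psi_{l+1}-\Psi_l=\xi_l+\tfrac12(\xi_l^2-\E_l\xi_l^2)+\tfrac12\sum_km_kl^{k/2-1}y^k+O^*(l^{-4/3}).
\]

For $k\le K$, extract the coefficient of $y^k$ by Cauchy's formula, multiply by $kn_j^{-k/2}$, and sum over $\sqrt n\le l<n_j$. A term bounded by $h$ on the disc contributes $O^*(h\sqrt{l/n})$. The initial value of $\Psi_l$ and the errors thus contribute $O^*(n^{-1/4})$. The terms $\mathbf 1_{\mathcal A_l}(\xi_l^2-\E_l\xi_l^2)$ give a martingale of $L^2$ norm $O^*(n^{-1/2})$. So, outside an event of probability $O^*(n^{-1/2})$,
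\[
Y_{j,k}=m_k+\sum_ld_{l,j,k}+O^*(n^{-1/4}),\qquad d_{l,j,k}=\mathbf 1_{l<n_j}\mathbf 1_{\mathcal A_l}\,kn_j^{-k/2}\,[y^k]\xi_l .
\]

The vectors $d_l\in\R^{rK}$ are martingale differences with $\E\|d_l\|^3=O^*(n^{-3/2})$. By \eqref{cov}, their conditional covariances on $\mathcal A_l$ are, up to $O^*(n^{-1}l^{-1/3})$, the deterministic positive semidefinite matrices
\[
\mathbf 1_{k=k'}\,\mathbf 1_{l<\min(n_j,n_{j'})}\,kv_kl^{k-1}(n_jn_{j'})^{-k/2}.
\]
These sum to the covariance of $Z$ up to $O^*(n^{-1/2})$. Replace the $d_l$, from last to first, by independent Gaussian vectors with these covariances. Taylor's formula gives
\[
\E\phi\Big(m+\sum_ld_l\Big)-\E\phi\big((Z_{j,k})_{k\le K}\big)=O^*(n^{-1/4})\,\|\phi\|_{C^3}.
\]
Take for $\phi$ indicators of neighborhoods of sets, mollified at scale $n^{-1/20}/10$. Then $\|\phi\|_{C^3}=O^*(n^{3/20})$. For small $\kappa$, the Prokhorov distance between the first $K$ modes of $Y$ and of $Z$ is therefore below $n^{-1/20}$. Strassen's theorem provides the coupling.
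\end{proof}

\subsection{Dyson Brownian motion}
We work on one level and call its dimension $n$. The results apply to every $n_j$, since $n_j\asymp n$. Consider
\begin{equation}\label{DBM}
dx_i=\sqrt{\frac2{\beta n}}\,dB_i+\Big(\frac1n\sum_{l\ne i}\frac1{x_i-x_l}-\frac{x_i}2\Big)du .
\end{equation}
From any ordered initial point it has a unique strong solution, whose coordinates are distinct for $u>0$ \cite[Section 4.3]{AGZ}. Its kernel $\Sg_u(x,\cdot)$ is the law of the spectrum of $e^{-u/2}A+\sqrt{1-e^{-u}}\,G/\sqrt n$, where $A$ is any matrix with spectrum $x$ and $G$ is a Gaussian ensemble. Take $A$ diagonal. The formula for the relative entropy of two Gaussian laws and Pinsker's inequality give
\begin{equation}\label{KL}
\operatorname{Ent}\big(\Sg_u(x,\cdot)\,\big|\,\Sg_u(y,\cdot)\big)\le\frac nu\|x-y\|^2,\qquad \dtv\big(\Sg_u(x,\cdot),\Sg_u(y,\cdot)\big)\le\sqrt{\frac nu}\,\|x-y\|.
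\end{equation}
If $x,y$ solve \eqref{DBM} with the same noise, then $d=x-y$ satisfies
\begin{equation}\label{contr}
\frac d{du}\|d\|^2\le-\mathcal E(x,y),\qquad\mathcal E(x,y):=\frac1n\sum_{i\ne l}\frac{(d_i-d_l)^2}{(x_i-x_l)(y_i-y_l)}\ge0 .
\end{equation}

From now on $K$ is an even integer with $n^\eps\le K\le2n^\kappa$ for some fixed $\eps>0$, and $L=K^{1/24}$. Call $x$ \emph{$A$-rigid} if $\|x-\gamma\|^2\le A/n$. With overwhelming probability a stationary solution is $K$-rigid at all times in $[0,1]$. This follows from Lemma \ref{local} on a fine time grid and the continuity of the matrix process.

Write $x\in\R$ as $w+w^{-1}$ with $|w|\ge1$, and put $\mathsf w(x)=|w|$. From \eqref{gen},
\begin{equation}\label{divdiff}
\frac{U_{k-1}(x)-U_{k-1}(y)}{x-y}=\sum_{i+l=k-2}U_i(x)U_l(y).
\end{equation}
We have $|U_k|\le(k+1)\mathsf w^k$, hence $|U_k'|\le(k+1)^3\mathsf w^k$. It follows that a $9K$-rigid $x$ has $|Y_k(x)|\le K^3$ for $k\le4K$. For even $k$ we have $\mathsf w^k\le P_k+3$, so for every $x\in\R^n$,
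\begin{equation}\label{outl}
\sum_i\mathsf w(x_i)^k\le Y_k(x)+3n\qquad(k\text{ even}).
\end{equation}

Let $V_0=0$, and $V_k=\sum_iU_k(x_i)=Y_k+Y_{k-2}+\cdots$ for $k\ge1$. It\^o's formula, \eqref{divdiff} and $xU_{k-1}=U_k+U_{k-2}$ show that the drift of $Y_k$ under \eqref{DBM} is
\[
-\frac k2Y_k+\frac k{2n}\sum_{i+l=k-2}V_iV_l+\Big(\frac1\beta-\frac12\Big)\frac1n\sum_iP_k''(x_i).
\]
Since $\int P_k''\,d\varrho=k\mathbf 1_{k\text{ even}}$, this can be written as
\begin{equation}\label{modes}
dY_k=d\mathsf M_k-\frac k2(Y_k-\varsigma_k)\,du+\mathsf e_k\,du,\qquad d\mathsf M_k=\sqrt{\frac2{\beta n}}\sum_iP_k'(x_i)\,dB_i,
\end{equation}
where, for every $\theta\in(0,1]$,
\begin{equation}\label{err}
\theta^k|\mathsf e_k|\le\frac{Ck^5}n\Big(1+\max_{i<k}\theta^i|Y_i|\Big)^2 .
\end{equation}

The first lemma propagates bounds on the modes in either direction of time.

\begin{lemma}\label{linear}
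Let $x$ solve \eqref{DBM} with any initial law. Let $T\le1$ and $\tilde Y_k(u)=e^{-k(T-u)/2}Y_k(x(u))$. There are centered random variables $\xi_k$ with $\E\xi_k^2\le CK^4$ and an overwhelming event on which the following holds. Suppose that $\max_{k\le2K}|\tilde Y_k(u)|\le A$ for $u=0$ or for $u=T$, where $K^3\le A\le K^5$. Then for $k\le K$ we have $\sup_{u\le T}|\tilde Y_k(u)|\le4A$ and
\[
Y_k(x(T))=\tilde Y_k(0)+(1-e^{-kT/2})\varsigma_k+\xi_k+O(K^{15}/n).
\]
\end{lemma}

\begin{proof}
Let $\iota(u)$ be the indicator of $\max_{k\le2K}|\tilde Y_k(u)|\le n^{2/3}$. Define martingales by $d\tilde{\mathsf M}_k=\iota\,e^{-k(T-u)/2}d\mathsf M_k$ and $\tilde{\mathsf M}_k(0)=0$, and put $\xi_k=\tilde{\mathsf M}_k(T)$. When $\iota=1$, \eqref{outl} gives $\sum_i(e^{-(T-u)/2}\mathsf w(x_i))^{2K}\le4n$. So the quadratic variation of $\tilde{\mathsf M}_k$ is at most $CK^4$ for $k\le K$, and at most $CK^4n$ for $k\le2K$. With overwhelming probability, $\sup|\tilde{\mathsf M}_k|$ is at most $K^3/4$ in the first case and $K^3\sqrt n$ in the second.

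Consider the largest interval that contains the given endpoint and on which $\iota=1$. By \eqref{modes} and \eqref{err}, each $\tilde Y_k$ with $k\le2K$ varies on it by at most $2K^3\sqrt n+CK^5n^{1/3}=o(n^{2/3})$. By continuity the interval is all of $[0,T]$. Then $S=\sup_{u\le T,\,k\le K}|\tilde Y_k(u)|$ satisfies $S\le n^{2/3}$ and $S\le A+K^3+CK^5(1+S)^2/n$. Hence $S\le4A$. Integrating \eqref{modes} gives the last formula.
\end{proof}

The second lemma is a spectral gap inequality modulo the low modes.

\begin{lemma}\label{gap}
Let $x,y\in\R^n$ be strictly ordered, with $|Y_k(x)|,|Y_k(y)|\le\sqrt n$ for $k\le K$. Put $\Delta=\max_{k\le K}|Y_k(x)-Y_k(y)|$. Then
\[
\mathcal E(x,y)\ge cL\|x-y\|^2-CL^2\Delta^2/n .
\]
\end{lemma}

\begin{proof}
By \eqref{outl}, all coordinates satisfy $\mathsf w\le(4n)^{1/K}\le e^{1/(4L)}$. Let $f$ be $1$-Lipschitz. The Fej\'er mean of $f(2\cos\theta)$ of order $\lfloor\sqrt K\rfloor$ is a polynomial $c_0+\sum_{k\le\sqrt K}c_kP_k$ with $|c_k|\le C/k$. It approximates $f$ within $CK^{-1/2}\log K$ on $[-2,2]$. The same holds at all coordinates, since they lie within $C(\log n/K)^2$ of $[-2,2]$ and the derivative of the polynomial there is $O(K)$. By Kantorovich duality, $d=x-y$ satisfies
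\[
\sum_i|d_i|\le nK^{-1/3},\qquad\text{hence}\qquad\|d\|^2\le5nK^{-1/3}.
\]

Let $z=(x+y)/2$, so that $(x_i-x_l)(y_i-y_l)\le(z_i-z_l)^2$. With $\vartheta=e^{-1/L}$, consider the Poisson kernel
\[
\mathsf K_{il}=\sum_{k\ge0}\vartheta^kU_k(z_i)U_k(z_l)=\frac{1-\vartheta^2}{\vartheta^2(z_i-z_l)^2+(1-\vartheta)^2\big[(1+\vartheta)^2-\vartheta z_iz_l\big]}.
\]
The square bracket is nonnegative, because $|z_i|\le2\cosh(1/(4L))$. Hence $\mathsf K_{il}\le CL^{-1}(z_i-z_l)^{-2}$. Put $\bar U_k=\frac1n\sum_lU_k(z_l)$ and $h_k=\sum_iU_k(z_i)d_i$. Then
\begin{equation}\label{poisson}
\frac CL\,\mathcal E(x,y)\ge\frac1{2n}\sum_{i,l}\mathsf K_{il}(d_i-d_l)^2=\sum_id_i^2\sum_k\vartheta^kU_k(z_i)\bar U_k-\frac1n\sum_k\vartheta^kh_k^2 .
\end{equation}
We have $\bar U_0=1$. Let $D_k=(k+1)^3e^{k/(4L)}$, which bounds $|U_k'|$. For $k<K$, comparison with $V_k(x)$ and the mean value theorem for $P_{k+1}$ give
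\[
|\bar U_k|\le CD_kK^{-1/3}\quad(k\ge1),\qquad|h_k|\le\Delta+D_k\|d\|^2 .
\]
The terms with $k\ge K$ in \eqref{poisson} contribute $o(1)\|d\|^2$. So its right side is at least
\[
\big(1-o(1)-CL^7K^{-1/3}\big)\|d\|^2-CL\Delta^2/n.
\]
Since $L^7K^{-1/3}=1/L$, the lemma follows.
\end{proof}

\begin{lemma}\label{forget}
Let $s=L^{-1/2}$. If $x,y$ are $K$-rigid and $\max_{k\le K}|Y_k(x)-Y_k(y)|\le Cn^{-1/20}$, then $\dtv(\Sg_s(x,\cdot),\Sg_s(y,\cdot))\le n^{-1/30}$.
\end{lemma}

\begin{proof}
Run \eqref{DBM} from $x$, from $y$ and from equilibrium, with the same noise. By \eqref{contr}, with overwhelming probability $x(u)$ and $y(u)$ stay $9K$-rigid for $u\le1$. In that regime $|\mathsf e_k|\le CK^{11}/n$, and the difference of the two martingales $\mathsf M_k$ has quadratic variation at most $CK^9/n^2$. By \eqref{modes}, the first $K$ modes stay within $Cn^{-1/20}$ of each other. Lemma \ref{gap} and \eqref{contr} then give, with overwhelming probability,
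\[
\|x(s/2)-y(s/2)\|^2\le e^{-c\sqrt L}+CLn^{-11/10}.
\]
Apply \eqref{KL} over the remaining time $s/2$.
\end{proof}

\subsection{Admissible laws}
A sequence of laws $\PP_n$ of $r$ ordered vectors $\lambda^{(j)}\in\R^{n_j}$ is \emph{admissible with limit} $\mathbf P$ if the following hold. We let $\Sg_u$ act independently on the $r$ levels.
\begin{itemize}
\item[(A1)] For each $\eps>0$, all $\lambda^{(j)}$ are $n^\eps$-rigid with overwhelming probability.
\item[(A2)] The modes $k\le n^\kappa$ can be coupled with $Z\sim\mathbf P$ to within $Cn^{-1/20}$, outside an event of probability $Cn^{-1/20}$. Here $Z$ is Gaussian, $\operatorname{Var}Z_{j,k}\le Ck$, and $\E Z_{j,k}=\varsigma_k$ for $k>4$.
\item[(A3)] For each $\tau>0$ and $n^{-1}\le T\le n^{-\tau}$ there is a law $\nu$ with $\dtv(\PP_n,\nu\Sg_T)=O(1/n)$.
\end{itemize}
The laws in Theorem \ref{T1} are admissible with limit $\mathbf P_{a,b}$, by Lemma \ref{local}, Proposition \ref{CLT} and Theorem \ref{T3}.

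We know nothing about the law $\nu$ in (A3). The next proof recovers what it needs from the final time.

\begin{proposition}\label{stable}
If $\PP_n$ is admissible, then for every small $\eps>0$ and all $s\le1$,
\[
\dtv(\PP_n,\PP_n\Sg_s)\le Cn^{5\eps}\sqrt s+Cn^{-1/100}.
\]
\end{proposition}

\begin{proof}
Take $K\sim n^\eps$ and $T=L^{-1/2}$. Start \eqref{DBM} from the law $\nu$ of (A3), and consider one level $x(u)$. Couple $x(T)$ with $Z$ through (A2), and drop the index $j$.

\emph{Step 1: there are no large outliers at time $0$.} Apply Lemma \ref{linear} from the endpoint $T$, with $2K$ in place of $K$ and $A=8K^3$. Let $\mathcal G$ be the event on which that lemma holds, $x(T)$ is $K$-rigid and the coupling succeeds. Then $\PP(\mathcal G^c)\le Cn^{-1/20}$. On $\mathcal G$,
\begin{equation}\label{back}
e^{-kT/2}|Y_k(x(0))|\le CK^3\qquad(k\le2K).
\end{equation}
Let $k_0$ be the least even integer above $4T^{-1}\log n$, and put $\Xi=e^{-k_0T/2}(Y_{k_0}(x(0))+3n)$. It is nonnegative by \eqref{outl}. On $\mathcal G$ we have
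\[
\Xi=Z_{k_0}-\varsigma_{k_0}-\xi_{k_0}+O(n^{-1/20}).
\]
The main term is centered and has variance $O(K^4)$. By the Cauchy--Schwarz inequality on $\mathcal G^c$, $\E[\Xi\mathbf 1_{\mathcal G}]\le CK^2n^{-1/40}\le n^{-1/50}$. So with probability $1-O(n^{-1/100})$ both $\mathcal G$ and $\Xi\le n^{-1/100}$ hold. On this event \eqref{outl} gives $\max_i\mathsf w(x_i(0))\le e^{T/2-T/500}$. Therefore
\[
e^{-kT/2}|Y_k(x(0))|\le3ne^{-kT/500}\qquad(k\ge1).
\]
Take the geometric mean of this bound and \eqref{back}, with weights $\eps$ and $1-\eps$. With $T'=\eps T/250$, we obtain
\begin{equation}\label{improved}
e^{-ku/2}|Y_k(x(0))|\le CK^4\qquad(k\le2K,\ u\ge T-T').
\end{equation}

\emph{Step 2: rigidity strictly before time $T$.} For each fixed $u\in[T-T',T-T'/2]$, apply Lemma \ref{linear} on $[0,u]$ from the endpoint $0$. With overwhelming probability, \eqref{improved} implies $\max_{k\le K}|Y_k(x(u))|\le CK^4$. By Fubini's theorem, with overwhelming probability this implication holds for at least half of the times in the interval.

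Let $y$ be a stationary solution driven by the same noise. The function $\|x-y\|^2$ is nonincreasing. At the good times it is at most $Cn$, and by Lemma \ref{gap} it decays at exponential rate $cL$ as long as it exceeds $K^9/n$. Since $LT'\ge c\sqrt L$, it is below $K^9/n$ at time $T-T'/2$. Thus, with probability $1-O(n^{-1/100})$, all levels are $CK^9$-rigid at time $T-T'/2$.

\emph{Step 3: entropy.} Fix a $CK^9$-rigid point $x$. Let $f_u$ be the density of $\Sg_u(x,\cdot)$ with respect to equilibrium, and let $\mathsf D$ be the Dirichlet form of $\Sg$. (One may view $f_u$ as an invariant density for the matrix Ornstein--Uhlenbeck process, so that it is smooth and positive.) By \eqref{KL} and convexity, the entropy of $f_{T'/4}$ is at most $CK^9/T'$. The entropy has derivative $-4\mathsf D(\sqrt{f_u})$. Hence $\mathsf D(\sqrt{f_u})\le CK^9/T'^2\le K^{10}$ for some $u\le T'/2$. For a stationary solution $y$, reversibility gives
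\[
\|f_u-f_{u+s}\|_{L^1}\le\E|f_u(y(0))-f_u(y(s))|\le2\big(2s\,\mathsf D(\sqrt{f_u})\big)^{1/2}\le3K^5\sqrt s .
\]
Markov kernels contract total variation, so the same bound holds with $T'/2$ in place of $u$. Sum over the levels, average over the configuration at time $T-T'/2$, and use (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We prove the theorem for every admissible sequence. Let $K$ be the largest even integer below $n^\kappa$, and let $s=L^{-1/2}$. For $z\in\R^\N$ choose, measurably, an ordered $K$-rigid point $x_j(z)\in\R^{n_j}$ that minimizes $\max_{k\le K}|Y_k(x)-z_k|$ among such points. They form a compact set, so this is possible. Define
\[
\mathcal K_{n,j}(z,\cdot)=\Sg_s(x_j(z),\cdot).
\]
Couple the spectra with $Z$ as in (A2). With probability $1-O(n^{-1/20})$, each $\lambda^{(j)}$ is $K$-rigid and has its first $K$ modes within $Cn^{-1/20}$ of $Z_{j,\cdot}$. The same is then true of $x_j(Z_{j,\cdot})$. Lemma \ref{forget} gives
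\[
\dtv(\PP_n\Sg_s,\mathbf P\mathcal K_n)=O(n^{-1/30}).
\]
Proposition \ref{stable}, with $\eps$ much smaller than $\kappa$, gives $\dtv(\PP_n,\PP_n\Sg_s)=O(s^{1/4})$. Since $s$ is of order $n^{-\kappa/48}$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

\begin{proof}[Proof of Theorem \ref{T2}, items (1) and (3)]
Theorem \ref{T1} gives
\[
\dtv(\PP_n,\PP_n')\le\dtv(\mathbf P_{a,b},\mathbf P_{a',b'})+O(n^{-c}).
\]
The modes of $Z$ are independent for different $k$, and only those with $k\in\{1,2,4\}$ depend on $(a,b)$. The vector $\mathbf Y$ converges in law to these coordinates, and total variation is lower semicontinuous. This gives the matching lower bound and proves (1).

The law of $r$ independent Gaussian spectra is admissible: (A3) holds by stationarity, and (A2) by Proposition \ref{CLT} on each level. Call its limit $\mathbf P^\otimes$. Under $\mathbf P_{a,b}$, the $k$th modes form a nondegenerate Gaussian vector with correlations $(t_j/t_{j'})^{k/2}$ for $j<j'$. For $k>4$ its means and variances are those under $\mathbf P^\otimes$. The correlations decay geometrically in $k$, so $\mathbf P_{a,b}$ and $\mathbf P^\otimes$ are equivalent by Kakutani's theorem. Hence, for any events $A_n$, $\mathcal K_n(Z,A_n)$ tends to zero in probability under one of these laws if and only if it does under the other. This proves (3).
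\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, item (2)]
Sample $Z$ from $\mathbf P_{a,b}$ or from $\mathbf Q:=\mathbf P_{2/\beta,1+2/\beta}$, and then sample spectra from $\mathcal K_n(Z,\cdot)$. Let $\mathbf Z$ consist of the coordinates of $Z$ with $k\in\{1,2,4\}$. By \eqref{modes}, these modes move by $O(\sqrt s\log n)$ during the time $s$, outside an event of probability $O(n^{-1/20})$. After decreasing $c$, the event $\mathcal B=\{\|\mathbf Y-\mathbf Z\|>n^{-c}\}$ therefore has probability $O(n^{-c})$ in both cases.

Write $R=R_{a,b}$ and $\ell=\eps\sqrt{\log n}$. Since $\log R$ is a quadratic polynomial, $R$ and its gradient are $O(n^{C\eps^2})$ on the ball of radius $\ell+1$. Splitting according to $\mathcal B$, we get
\[
\E_{\mathbf Q}\big|R(\mathbf Z)-R(\mathbf Y)\mathbf 1_{\|\mathbf Y\|\le\ell}\big|\le O(n^{C\eps^2-c})+\E_{\mathbf Q}[R(\mathbf Z)\mathbf 1_{\mathcal B}]+\mathbf P_{a,b}(\|\mathbf Z\|>\ell-1).
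\]
The middle term is the probability of $\mathcal B$ when $Z\sim\mathbf P_{a,b}$. For small $\eps$, all three terms are $O(n^{-c'})$. Now $\mathbf P_{a,b}\mathcal K_n(A)=\E_{\mathbf Q}[R(\mathbf Z)\mathbf 1_A]$. It remains to apply Theorem \ref{T1} to $M$ and to the Gaussian ensemble, which costs $O(n^{C\eps^2-c})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, item (4)]
Shift the spectra by $\zeta_j/n_j$, as in the second part of Theorem \ref{T3}. Since $\int P_k'\,d\varrho=\mathbf 1_{k=1}$, with overwhelming probability the shift adds $\zeta_j\mathbf 1_{k=1}+O(n^{-1/2})$ to $Y_{j,k}$, for all $k\le n^\kappa$. So the shifted laws are admissible, with $Z_{j,1}$ replaced by $Z_{j,1}+\zeta_j$.

Choose the covariance of $\zeta$ so that the new first modes have covariance $AI$, for a large constant $A$. Do the same for the Gaussian ensemble, with the same $A$. The two limits now differ only in the modes $2$ and $4$. The proof of (2) applies to them, with $\mathbf Y$ made of the modes $2$ and $4$ of the spectra translated to have sum zero. Indeed, on rigid configurations this translation changes these modes by $O(n^{-1/2})$. Finally, the translation removes $\zeta$. Restricting to events determined by the translated spectra gives (4).
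\end{proof}

\end{document}
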